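# The Round Complexity of Learning Anonymous Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of price experiments are needed to learn near-optimal anonymous prices for online resource allocation. There are $n$ buyers with unknown, non-identical request distributions, and $m$ resources, each with supply at least $B$. Teng and Wang [TW26] learn such prices in $n$ rounds, and classical price-update methods for the underlying linear program take $\widetilde O(\min\{n/B,m\})$ rounds.

We show that, for any fixed accuracy, the answer is $\widetilde\Theta(\min\{n/B,\sqrt m\})$. Our learner works under the supply assumption of [TW26]. It queries each buyer once per round, at a randomly perturbed price, and observes only total sales. The lower bound holds even with polynomially many personalized queries per round. More generally, the best fraction of optimal welfare attainable after $T$ rounds is $\widetilde\Theta(\min\{1,\,TB/n+T^2/m\})$, once $T$ is at least polylogarithmic.

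## 1 Introduction

A seller holds limited supplies of $m$ resources and serves $n$ buyers one at a time. Buyers may have arbitrary preferences over combinations of resources, and the seller wants to maximize welfare. She knows neither their distributions nor their arrival order, but she can run experiments by posting prices and watching what is bought.

Teng and Wang [TW26] showed that such experiments suffice when supplies are large. They learn a single lottery over price vectors that obtains a $1-O(\epsilon)$ fraction of optimal welfare in every arrival order. Faw, Singla and Wang [FSW26] need only one query per buyer, although their prices depend on the buyer's identity. Two limitations remain.

- *Long chains of experiments.* Both learners make $n$ successive price updates, each of which waits for the previous experiment. If an experiment lasts a selling day, the length of this chain is the time to learn.
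- *The classical barrier.* Standard price-update methods take roughly $\min\{n/B,m\}$ iterations, where $B$ is the smallest supply [PST95, GK96, GK07]. This is large whenever there are many resources and each is scarce.

An anonymous experiment need not use a single price vector, since buyers can receive independent draws from a common lottery. This leads to our question.

> *How many **rounds** of experiments are needed to learn near-optimal **anonymous prices** for arbitrary preferences, and does randomizing the experiments help?*

### 1.1 Model

**Online resource allocation.** We use the model of [GSW25, TW26]. Buyer $i$ has an independent type $\gamma_i=(v_i,a_i,\Theta_i)\sim\mathcal D_i$. A decision $\theta\in\Theta_i$ has value $v_i(\theta)\ge0$ and consumption $a_i(\theta)\in[0,1]^m$. A null decision, with zero value and consumption, is always available. The set of pairs $(v_i(\theta),a_i(\theta))$ is compact and may be infinite.

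The budgets are $\mathbf B=(B_1,\dots,B_m)$ with $0<B_j\le n$. We write
$$B=\min_jB_j,\qquad \rho=n/B,$$
and call $\rho$ the *width*.

The benchmark $\mathsf{Opt}$ is the value of the configuration LP. It is the supremum of expected welfare over randomized rules that map each buyer's type to a decision and have expected total consumption at most $\mathbf B$. It upper bounds the expected hindsight optimum. We assume $0<\mathsf{Opt}<\infty$.

**Pricing mechanisms.** A buyer facing prices $\lambda\in\mathbb R^m_{\ge0}$ maximizes $v_i(\theta)-\langle\lambda,a_i(\theta)\rangle$ over the decisions that fit the remaining inventory. An *anonymous pricing* is a distribution over price vectors, from which each arriving buyer receives an independent draw. The arrival order and the tie-breaking are adversarial.

**Learning in rounds.** A *pricing query* $(i,\lambda)$ draws a fresh type from $\mathcal D_i$ and returns a utility-maximizing decision, ignoring inventory. A *round* is a batch of queries chosen before any of them is answered.

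A round is *anonymous* if every buyer is queried equally often, all prices are independent draws from one distribution, and only the total consumption of each resource is reported.

As in [TW26], the learner knows an estimate with $\widehat{\mathsf{Opt}}\le\mathsf{Opt}\le\beta\,\widehat{\mathsf{Opt}}$. Tildes hide factors polylogarithmic in $n,m,\rho,\beta$ and $1/\epsilon$.

### 1.2 Main Results

**Theorem 1.1** (Informal Theorem 2.1). *If $B\ge\widetilde\Omega(\epsilon^{-2})$, a $(1-\epsilon)$-approximate anonymous pricing can be learned in $\widetilde O(\min\{\rho\,\epsilon^{-2},\sqrt m\,\epsilon^{-5/2}\})$ anonymous rounds, with one query per buyer per round.*

The first term is the usual multiplicative-weights bound. The second is new. It needs no substitutability, smoothness or genericity, and no bound on the values or the number of decisions. For fixed $\epsilon$, both terms are optimal.

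**Theorem 1.2** (Informal Theorem 3.1). *Learning prices that obtain a constant fraction of $\mathsf{Opt}$ requires $\widetilde\Omega(\min\{\rho,\sqrt m\})$ rounds. This holds for identical deterministic buyers, with polynomially many arbitrary queries per round, and with personalized final prices.*

Both bounds extend to sellers who have fewer rounds.

**Theorem 1.3** (Informal Theorems 2.9 and 3.1). *If $B$ and $T$ are at least polylogarithmic, the best fraction of $\mathsf{Opt}$ that can be guaranteed after $T$ rounds of polynomially many queries is*
$$\widetilde\Theta\Big(\min\Big\{1,\ \frac T\rho+\frac{T^2}m\Big\}\Big).$$

We do not show that the dependence on $\epsilon$ in Theorem 1.1 is optimal.

### 1.3 Technical Overview

**Ideas for the upper bound.** As in [TW26], we update prices exponentially in excess demand and output a mixture of the prices used. The step sizes must sum to about $(\log m)/\epsilon$. The difficulty is that one heavily overloaded resource forces a tiny step, and resources can become overloaded one after another. We use three ingredients.

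- *Noise makes demand stable.* Each buyer's log-prices receive independent Gaussian noise. Moving the log-prices a Euclidean distance of about $\epsilon$ then changes every large coordinate of expected demand by only a constant factor.
- *Steps have a fixed Euclidean length.* The number of rounds is then governed by the length of the price trajectory.
- *Overload reduces utility quadratically.* An overloaded resource stays overloaded throughout a step. Its price rises in proportion to the overload, so buyers lose utility in proportion to the *square* of the overload.

Keeping the price of each resource's whole supply above roughly $\epsilon\,\mathsf{Opt}/m$ therefore bounds the accumulated squared overload by $\widetilde O(m)$, for fixed $\epsilon$. By Cauchy–Schwarz, the trajectory has length $\widetilde O(\sqrt m)$.

**Ideas for the lower bound.** All buyers could be served with a plain bundle that contains a little of every resource. However, they prefer a ranked list of decoys, each of which overuses one hidden resource, so the seller must price out every decoy. Because each bundle contains every resource, an informative query can put noticeable prices on only a fraction of the resources. Each round therefore exposes only logarithmically many new decoys.

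### 1.4 Discussion

**Why randomize the experiments?** In [TW26], all buyers in a round see the same price vector. Theorem 3.1(b) shows that every such learner needs $\widetilde\Omega(\min\{\rho,m\})$ rounds. Randomization thus gives a quadratic speedup when $\rho\ge m$. It also makes tie-breaking irrelevant.

**What follows for packing LPs?** A single deterministic buyer is a linear optimization oracle, and the configuration LP is then a fractional packing problem with $m$ constraints and width $\rho$. Our results show that its parallel oracle complexity at fixed accuracy is $\widetilde\Theta(\min\{\rho,\sqrt m\})$. See Remarks 2.10 and 3.3.

### 1.5 Related Work

**Learning prices.** Exponential pricing and its no-regret inequality against the zero price are from [GSW25]. Turning the price trajectory into an anonymous lottery is from [TW26]. We use both ideas. The learner of [FSW26] makes fewer queries in total than ours, but makes them sequentially. Roth, Slivkins, Ullman and Wu [RSUW17] earlier used randomly perturbed prices to maximize welfare from purchase data in polynomially many rounds. Cheung, Cole and Devanur [CCD13] analyze price adjustment as a descent method.

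**Packing with an optimization oracle.** The classical iteration bounds at fixed accuracy are $\widetilde O(\rho)$ [PST95] and $\widetilde O(m)$ [GK96, GK07]. Lower bounds for methods with one price vector per iteration appear in [GK96, KY15], and Theorem 3.1(b) is their analogue for posted prices. Polylogarithmic round bounds are known for explicitly given packing LPs [LN93, AZO15], but these need more than a demand oracle. The idea of charging large gradient coordinates to a decrease in the objective also appears in [AZO15].

**Parallel convex optimization.** Gaussian smoothing is a standard tool in this area [DBW12, BJL+19, CJJ+23]. Those bounds depend polynomially on a Lipschitz constant, which here grows with the width. Our stability lemma is the usual calculation for the Gaussian mechanism in differential privacy [DR14].

Our lower bound follows Nemirovski's method of hiding a ranked list of affine functions [Nem94]. The plain bundle plays the role of the norm term in [DG20] and the wall function in [BJL+19]. For additive error in dimension $m$, these works give $\widetilde\Omega(m^{1/3})$ rounds at constant accuracy [Nem94, DG20] and $\widetilde\Omega(\sqrt m)$ at polynomially small accuracy [BJL+19]. We obtain $\widetilde\Omega(\sqrt m)$ for any constant multiplicative approximation.

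**Interaction in auctions.** Dobzinski, Nisan and Oren [DNO14] study how many rounds of general communication an efficient allocation requires. Our bounds concern communication through item prices, and they hold however large the supplies are.

## 2 Learning Anonymous Prices in $\widetilde O(\sqrt m)$ Rounds

Throughout, $C$ is a sufficiently large absolute constant, all constants in $O(\cdot)$ are absolute, and
$$\ell=\ln(\rho m/\epsilon).$$
We may assume that $\epsilon$ is below a small absolute constant.

**Theorem 2.1.** *Suppose $B\ge C\epsilon^{-2}\ln(nm\beta/\epsilon)$. There is a learner that uses*
$$O\Big(\min\Big\{\frac{\rho\,\ell}{\epsilon^2},\ \frac{\sqrt m\,\ell^2}{\epsilon^{5/2}}\Big\}\cdot\log\log(4\beta)\Big)\tag{1}$$
*anonymous rounds, with one query per buyer per round. It outputs an anonymous pricing with expected welfare at least $(1-O(\epsilon))\mathsf{Opt}$ under any arrival order and tie-breaking.*

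The main step is to solve the configuration LP, which we can do for any supply.

**Proposition 2.2.** *Let $q$ be a positive integer with $qB\ge C\epsilon^{-2}\ln(\rho m\beta/\epsilon)$. There is a learner that uses (1) anonymous rounds, with $q$ queries per buyer per round, and outputs a price distribution $\mu$ with a density. With probability at least $1-\epsilon$, buyers who respond to $\mu$ without inventory constraints have expected total consumption at most $(1+O(\epsilon))\mathbf B$ and expected welfare at least $(1-O(\epsilon))\mathsf{Opt}$.*

We work with *scaled prices*: posting $p$ means charging $p_j/B_j$ per unit of resource $j$. Set
$$\sigma=\frac{\epsilon}{\sqrt\ell},\qquad r=\frac{\epsilon}{8\ell},\qquad\tau=\frac\ell\epsilon.$$
For $y\in\mathbb R^m_{>0}$, let $\nu(y)$ be the law of $y\circ e^{\sigma\xi}=(y_je^{\sigma\xi_j})_j$, where $\xi\sim N(0,I_m)$.

> **Algorithm 1: Perturbed exponential pricing at scale $L$**
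>
> Set $y_{\min}=\epsilon L/m$ and $y^{(1)}=y_{\min}\mathbf 1$. For $t=1,\dots,T_0$:
>
> 1. Query each buyer $q$ times, at independent scaled prices drawn from $\nu(y^{(t)})$. Let $D_j^{(t)}$ be the total consumption of resource $j$ divided by $qB_j$.
> 2. Set $y^{(t+1)}_j=\max\{y_{\min},\ y^{(t)}_j\exp(\eta_t(D^{(t)}_j-1))\}$ for every $j$.
> 3. If some $y_j^{(t+1)}>4\rho L$, **fail**.
> 4. If $S=\sum_{s\le t}\eta_s\ge\tau$, **return** $\mu=\sum_{s\le t}(\eta_s/S)\,\nu(y^{(s)})$.
>
> If the loop ends without returning, **fail**.

We use whichever of the following step rules has the smaller $T_0$.

- *Fixed steps:* $\eta_t=\epsilon/\rho$ and $T_0=\lceil\rho\ell/\epsilon^2\rceil$.
- *Normalized steps:* $\eta_t=r/(\sqrt m+\|D^{(t)}\|_2)$ and $T_0=\lceil C\sqrt m\,\ell^2\epsilon^{-5/2}\rceil$.

Since $D^{(t)}\in[0,\rho]^m$, both rules satisfy $\eta_t\le\epsilon$ and $\eta_t|D^{(t)}_j-1|\le\epsilon$.

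### 2.1 Notations

At scaled prices $p$, let $u(p)$ be the buyers' expected total utility. Let $g_j(p)\in[0,\rho]$ be their expected total consumption of resource $j$ divided by $B_j$, under any fixed tie-breaking rule. For $p=y\circ e^{\sigma\xi}$, define:

- $U(y)=\mathbb E[u(p)]$, the expected utility;
- $G(y)=\mathbb E[g(p)]$, the expected demand;
- $R_j(y)=\mathbb E[e^{\sigma\xi_j}g_j(p)]$, so that $y_jR_j(y)$ is the expected revenue from resource $j$;
- $W(y)=U(y)+\langle y,R(y)\rangle$, the expected welfare.

**Lemma 2.3.**

(a) *A rule with expected consumption at most $\kappa\mathbf B$, where $\kappa\ge1$, has expected welfare at most $\kappa\,\mathsf{Opt}$. In particular, $0\le U(y)\le W(y)\le\sum_i\mathbb E[\max_\theta v_i(\theta)]\le\rho\,\mathsf{Opt}$.*

(b) $U(y)\ge\mathsf{Opt}-e^{\sigma^2/2}\|y\|_1$.

(c) $U(y)-U(y')\ge\langle R(y'),y'-y\rangle$.

(d) *If a buyer's price has a density and is independent of her type, then almost surely all her utility-maximizing decisions have the same consumption and value.*

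The proofs of Lemmas 2.3, 2.4, 2.5 and 2.8 are in Appendix B.

### 2.2 Proof of Proposition 2.2

**Stability of demand.** The next lemma shows that noise makes demand change slowly, with no polynomial dependence on $\rho$.

**Lemma 2.4.** *If $\|\ln y'-\ln y\|_2\le s\sigma$ with $s\le1$, then for every $j$,*
$$G_j(y')+1\ \ge\ (1-2s\sqrt\ell-\epsilon)\,(G_j(y)+1).$$
*Moreover, $R_j(y)+1=(1\pm O(\epsilon))(G_j(y)+1)$ for all $y$ and $j$.*

Call round $t$ *accurate* if $|D_j^{(t)}-G_j(y^{(t)})|\le\epsilon(G_j(y^{(t)})+1)$ for all $j$. Call a run accurate if all its rounds are. In an accurate round, Lemma 2.4 gives
$$G_j(y^{(t)})+1=(1\pm O(\epsilon))(D_j^{(t)}+1),\qquad R_j(y^{(t)})+1=(1\pm O(\epsilon))(D_j^{(t)}+1).\tag{2}$$

**Exponential pricing inequalities.** Consider the first $N$ rounds of an accurate run. With all sums over $t\le N$, let
$$S=\sum\eta_t,\qquad P=\sum\eta_t\|y^{(t)}\|_1,\qquad Z=\sum\eta_t\langle y^{(t)},D^{(t)}\rangle,\qquad V=\sum\eta_tW(y^{(t)}).$$

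**Lemma 2.5.**

(a) $Z-P\ge-\epsilon(Z+P)-2\epsilon LS$.

(b) $Z+P\le3V+3\epsilon LS$.

(c) *If $y^{(N+1)}_j\le4\rho L$, then $\sum\eta_tG_j(y^{(t)})\le S+O(\epsilon S+\ell)$.*

**Quality of the output.**

**Lemma 2.6.** *If an accurate run returns $\mu$, then $\mu$ has expected consumption at most $(1+O(\epsilon))\mathbf B$ and expected welfare at least $(1-O(\epsilon))\mathsf{Opt}-O(\epsilon L)$.*

*Proof.* The consumption bound is Lemma 2.5(c) divided by $S\ge\ell/\epsilon$. The expected welfare is $V/S$. Lemma 2.3(b) and (2), followed by Lemma 2.5(a) and (b), give
$$\begin{aligned}V&\ge S\,\mathsf{Opt}-e^{\sigma^2/2}P+Z-O(\epsilon)(Z+P)\\&\ge S\,\mathsf{Opt}-O(\epsilon)(Z+P+LS)\\&\ge S\,\mathsf{Opt}-O(\epsilon)(V+LS).\end{aligned}$$
Rearranging proves the claim. ∎

**Bounding the number of rounds.** This is the central step.

**Lemma 2.7.** *An accurate run with $L\ge\mathsf{Opt}$ does not fail.*

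*Proof.* We first show that line 3 never fails. We have $y_jR_j(y)\le W(y)\le\rho L$. If $y^{(t)}_j\ge2\rho L$, then $R_j(y^{(t)})\le1/2$, so $D^{(t)}_j<1$ by (2) and the price does not rise. Otherwise it rises by a factor of at most $e^\epsilon\le2$. Hence all prices stay at most $4\rho L$.

Fixed steps reach $S\ge\tau$ within $T_0$ rounds, so assume that steps are normalized. Let $N$ be the number of rounds executed. Then $S\le\tau+\epsilon$.

By Lemma 2.5(c), the mixture with weights $\eta_t/S$ has expected consumption at most $O(\tau/S)\mathbf B$. Lemma 2.3(a) gives $V=O(\tau L)$, and Lemma 2.5(b) then gives $P=O(\tau L)$. Define
$$\Phi_t=U(y^{(t)})+L\in[L,(\rho+1)L],\qquad z_t=\|(D^{(t)}-\mathbf 1)^+\|_2,$$
where the positive part is taken coordinatewise. Since $U\le W$,
$$\sum\eta_t\Phi_t\le V+LS=O(\tau L).\tag{3}$$

Fix a round, and write $y,y',D,\eta$ for $y^{(t)},y^{(t+1)},D^{(t)},\eta_t$. The floor can only shorten a step, so
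$$\|\ln y'-\ln y\|_2\le\eta\|D-\mathbf 1\|_2\le r=\frac{\sigma}{8\sqrt\ell}.$$
Apply Lemma 2.4 in both directions, with $2s\sqrt\ell=1/4$. Together with (2), this gives, for small $\epsilon$,
$$\tfrac23(D_j+1)\ \le\ R_j(y')+1\ \le\ \tfrac32(D_j+1).$$
There are two kinds of resources.

- If $D_j\ge1$, then $R_j(y')\ge\frac23(D_j-1)$ and $y'_j-y_j\ge\eta\,y_{\min}(D_j-1)$.
- If $D_j<1$, then $0\le R_j(y')\le2$ and $y'_j-y_j\ge-\eta y_j$.

Lemma 2.3(c) now yields
$$\Phi_t-\Phi_{t+1}\ \ge\ \tfrac23\eta_t\,y_{\min}z_t^2-2\eta_t\|y^{(t)}\|_1.$$
Divide by $\Phi_t\ge L$, use $1-\Phi_{t+1}/\Phi_t\le\ln(\Phi_t/\Phi_{t+1})$, and sum over $t$:
$$\tfrac23\,y_{\min}\sum\frac{\eta_tz_t^2}{\Phi_t}\ \le\ \ln(\rho+1)+\frac{2P}L=O(\tau).\tag{4}$$
By Cauchy–Schwarz, (3) and (4),
$$\sum\eta_tz_t\le\Big(\sum\eta_t\Phi_t\Big)^{1/2}\Big(\sum\frac{\eta_tz_t^2}{\Phi_t}\Big)^{1/2}=O\Big(\tau\sqrt{L/y_{\min}}\Big)=O\big(\tau\sqrt{m/\epsilon}\big).$$
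Finally, $\|D^{(t)}\|_2\le\sqrt m+z_t$, so
$$Nr=\sum\eta_t\big(\sqrt m+\|D^{(t)}\|_2\big)\le2\sqrt m\,S+\sum\eta_tz_t=O\big(\tau\sqrt{m/\epsilon}\big).$$
Thus $N=O(\sqrt m\,\ell^2\epsilon^{-5/2})$, with a constant independent of $C$. For large $C$ we get $N<T_0$, so the run has returned. ∎

**Putting everything together.** Let $L_k=2^k\widehat{\mathsf{Opt}}$ for $0\le k\le k^*=\lceil\log_2\beta\rceil$. Run Algorithm 1 at scale $L_{k^*}\ge\mathsf{Opt}$. If it fails, output any distribution with a density.

Otherwise, use binary search to find an index $k$ such that the run at $L_k$ returned, and either $k=0$ or the run at $L_{k-1}$ failed. Output the distribution returned at $L_k$. This takes $O(\log\log(4\beta))$ runs, which gives (1).

Suppose all rounds are accurate. By Lemma 2.7, the first run returns and every failed scale is below $\mathsf{Opt}$. Hence $L_k\le2\,\mathsf{Opt}$, and Lemma 2.6 gives the required guarantees.

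It remains to bound the probability of an inaccurate round. Given the past, $D^{(t)}_j$ is a sum of independent variables in $[0,1/(qB)]$, with total mean $G_j(y^{(t)})$. By Bernstein's inequality, it violates accuracy with probability at most $2e^{-qB\epsilon^2/3}$. The number of pairs of a round and a resource is polynomial in $\rho m\beta/\epsilon$, so a union bound completes the proof. ∎

### 2.3 Proof of Theorem 2.1

Fix an anonymous pricing. Among buyer $i$'s utility-maximizing decisions at her random price, ignoring inventory, let $X_{ij}$ be the largest consumption of resource $j$ and let $\underline v_i$ be the smallest value.

**Lemma 2.8.** *Let $\delta\in(0,1/2]$ and $B\ge20\delta^{-2}\ln(m/\delta)$. If $\sum_i\mathbb E[X_{ij}]\le(1-\delta)B_j$ for all $j$, then the pricing has expected welfare at least $(1-\delta)\sum_i\mathbb E[\underline v_i]$ under any order and tie-breaking.*

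Apply Proposition 2.2 with $q=1$ to the budgets $(1-c\epsilon)\mathbf B$, where $c$ is a sufficiently large constant and $c\epsilon\le1/2$. The new LP value lies between $(1-c\epsilon)\mathsf{Opt}$ and $\mathsf{Opt}$. Hence $\widehat{\mathsf{Opt}}/2$ is a valid estimate with parameter $2\beta$.

With probability at least $1-\epsilon$, the output has expected consumption at most $(1-\epsilon)\mathbf B$ and expected welfare at least $(1-O(\epsilon))\mathsf{Opt}$. By Lemma 2.3(d), these bounds apply to the $X_{ij}$ and the $\underline v_i$. Lemma 2.8 with $\delta=\epsilon$ finishes the proof. ∎

### 2.4 Learning with Fewer Rounds

**Theorem 2.9.** *Suppose $B\ge C\ln(2nm\beta)$, and let $1\le\alpha\le\min\{\rho,m\}$ be an integer. An anonymous pricing with expected welfare $\Omega(\mathsf{Opt}/\alpha)$ can be learned in $\widetilde O(\min\{\rho/\alpha,\sqrt{m/\alpha}\})$ anonymous rounds, with one query per buyer per round.*

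*Proof.* Partition the resources into groups of size at most $\alpha$. Replace each group $J$ by a virtual resource with consumption and budget
$$a'_J=\frac1{|J|}\sum_{j\in J}\frac{B}{B_j}a_j\in[0,1],\qquad B'_J=\frac{\alpha B}{|J|}\in[B,n].$$
Virtual prices are implemented by item prices, and
$$\frac{a'_J}{B'_J}=\frac1\alpha\sum_{j\in J}\frac{a_j}{B_j}.$$
A feasible rule is therefore virtually feasible, and a virtually feasible rule consumes at most $\alpha\mathbf B$. So the virtual optimum lies in $[\mathsf{Opt},\alpha\,\mathsf{Opt}]$.

Singleton groups give width $\rho/\alpha$. Alternatively, we can use $\lceil m/\alpha\rceil$ groups. Apply Proposition 2.2 to the better choice, with a small constant $\epsilon$ and estimate parameter $\alpha\beta$.

Tied decisions almost surely have equal value and equal virtual consumption. Hence, with probability at least $1/2$, the output $\mu$ satisfies $\sum_i\mathbb E[\underline v_i]\ge\mathsf{Opt}/2$ and $\sum_i\mathbb E[X_{ij}]\le2\alpha B_j$ for all $j$.

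Give each buyer a price from $\mu$ with probability $1/(8\alpha)$. Otherwise give her the scaled price $4\rho\beta\,\widehat{\mathsf{Opt}}\cdot\mathbf 1$. Nobody pays more than her largest value, so Lemma 2.3(a) gives $\sum_i\mathbb E[X_{ij}]\le B_j/4$ at this high price. The mixture thus satisfies Lemma 2.8 with $\delta=1/2$. ∎

**Remark 2.10.** Consider maximizing a nonnegative linear function over a compact convex set containing $0$, subject to $Ax\le\mathbf 1$, where $Ax\in[0,\rho]^m$ on the set. This is our model with one deterministic buyer, consumption $Ax/\rho$, and budgets $1/\rho$.

A query at price zero gives an estimate with $\beta=\rho$. Proposition 2.2 then applies with $\widetilde O(\rho/\epsilon^2)$ oracle calls per round. Averaging one more round of answers to prices from $\mu$, and scaling down by $1+O(\epsilon)$, gives an explicit near-optimal solution with high probability. This follows from Bernstein's inequality, since each answer has value at most $\rho\,\mathsf{Opt}$.

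## 3 Lower Bounds on the Number of Rounds

We now allow a stronger learner. It makes up to $Q$ arbitrary queries in each of $T$ rounds, and it sees each chosen decision with its value and consumption. It then commits to one price vector for each buyer before the auction begins. These vectors may be random, correlated and personalized, so anonymous pricing is a special case.

**Theorem 3.1.** *Let $n,m\ge2$, and let all budgets equal $B\in[1,n]$. Put*
$$h=\lceil\log_2(200n(TQ+n))\rceil,\qquad K=(T+1)h.$$
*For every learner, even one given an estimate with $\beta=2$, the following hold.*

(a) *On some instance with identical deterministic buyers, its expected welfare is $O(K/\rho+K^2/m)\cdot\mathsf{Opt}$.*

(b) *If it uses only one price vector in each round, then on some such instance its expected welfare is $O\big((T\log m+\log n)/\min\{\rho,m\}\big)\cdot\mathsf{Opt}$.*

(c) *If $B\ge2$ is an integer and $K\le\min\{\rho,\sqrt m\}/51$, then on some instance with consumptions in $\{0,1\}^m$ its expected welfare is at most $0.7\,\mathsf{Opt}$.*

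Part (c) shows that Theorem 2.1 is also tight for multi-unit combinatorial auctions. In each part we bound the expected welfare on a random instance, so we may fix the learner's coins. Queries break ties by a fixed order on the labels of decisions.

### 3.1 The Hard Instance

The instance has integer parameters $K\ge1$ and $1\le w\le\rho-1$. Call an amount $1/\rho$ of a resource a *share*, so that each resource has $n$ shares. Draw $j_1,\dots,j_K$ independently and uniformly from $[m]$, and let $b_k=(K+1-k)/K$.

Besides the null decision, every buyer has the following decisions.

- The *plain* decision uses one share of every resource and has value $1$.
- For $k\in[K]$ and $s\in[w]$, the *decoy* $(k,s)$ uses one share of every resource and $s$ more shares of $j_k$. It has value $1+sb_k/w$.

All consumptions are at most $(1+w)/\rho\le1$. Everyone can be given the plain decision, so $n\le\mathsf{Opt}\le2n$.

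Let $\pi=\lambda/\rho$ be the prices per share. The plain decision has utility $1-\|\pi\|_1$. The decoy $(k,s)$ has utility
$$1-\|\pi\|_1+s\delta_k,\qquad\text{where }\delta_k=b_k/w-\pi_{j_k}.$$
Call $\pi$ *useless* if $\|\pi\|_1>2$ or some $\delta_k>0$.

**Lemma 3.2.** *If, with probability at least $1-1/n$, all $n$ final price vectors are useless, then the expected welfare is at most $6Kn/w$.*

*Proof.* Suppose all the vectors are useless, and consider a buyer who makes a non-null decision. Her prices satisfy $\|\pi\|_1\le2$, so $\delta_{k^*}>0$ for some $k^*$.

We claim that she either takes a decoy $(k,w)$ or exhausts a resource. If she takes the plain decision, or a decoy with $\delta_k\le0$, then the strictly better decision $(k^*,1)$ was unavailable. She therefore takes the last share of $j_{k^*}$. If she takes $(k,s)$ with $\delta_k>0$ and $s<w$, then $(k,s+1)$ was unavailable, so she exhausts $j_k$.

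Once a resource is exhausted, only the null decision remains. Each decoy $(k,w)$ is taken at most $n/w$ times. So at most $Kn/w+1$ buyers are served, each with value at most $2$. The exceptional event contributes at most $2n\cdot(1/n)=2$. The total is at most $2Kn/w+4\le6Kn/w$, since $w\le n$. ∎

### 3.2 Proof of Theorem 3.1

**Proving (a).** Take $w=\lfloor\min\{\rho-1,\,m/(4K)\}\rfloor$. If $w<1$, the claim is trivial. Otherwise $K/w=O(K/\rho+K^2/m)$, so it suffices to verify the hypothesis of Lemma 3.2.

Call resource $j$ *heavy* for $\pi$ if $\pi_j\ge1/(wK)$, and *light* otherwise. If $\|\pi\|_1\le2$, at most $2wK\le m/2$ resources are heavy. If $j_k$ is light, then
$$\delta_k>\frac{b_k-1/K}{w}\ge\max\{0,\delta_{k'}\}\quad\text{for all }k'>k,\tag{5}$$
and $\delta_k>0$ also holds when $k=K$. In this case $\pi$ is useless, and deleting the decoys with index above $k$ does not change the set of utility-maximizing decisions.

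Split $[K]$ into $T+1$ consecutive blocks of length $h$. Consider a *truncated execution*, in which the queries of round $t$ are answered after deleting all decoys outside the first $t$ blocks. Regard the $n$ final price vectors as round $T+1$. In this execution, the vectors of round $t$ are independent of the resources hidden in block $t$.

Call a vector of round $t$ *lucky* if $\|\pi\|_1\le2$ and all resources hidden in block $t$ are heavy. Each vector is lucky with probability at most $2^{-h}$. So some vector is lucky with probability at most
$$(TQ+n)2^{-h}\le\frac1{200n}.$$

Suppose no vector is lucky. If $\|\pi\|_1>2$, both the true and the truncated answer are null. Otherwise they agree by (5). By induction on rounds, the true execution equals the truncated one, and all its final vectors are useless.

**Proving (b).** Use the same instance with the parameters
$$K'=2\lceil T\log_2(2m^3)+2\log_2n\rceil,\qquad w=\lfloor\min\{\rho-1,\,m/8\}\rfloor,$$
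where $K'$ is the number of decoy indices. We may assume $K'\le w$, since otherwise the claim is trivial.

All queries in a round have the same answer, and there are at most $K'wm+2\le2m^3$ possible answers. The final vectors therefore come from a fixed list of at most $n(2m^3)^T$ vectors.

Fix $\pi$ in this list with $\|\pi\|_1\le2$. At most $4w\le m/2$ resources have $\pi_j\ge1/(2w)$. Since $b_k>1/2$ for $k\le K'/2$, the vector $\pi$ is useless unless $j_1,\dots,j_{K'/2}$ all lie among these resources. That has probability at most $2^{-K'/2}$.

By a union bound, the whole list is useless with probability at least $1-1/n$. Lemma 3.2 applies.

**Proving (c).** Draw $j_1,\dots,j_K$ as before, and let $n'=50KB\le n-1$. The buyers are as follows.

- There are $n'$ *active* buyers. Each draws a set $A\subseteq[m]$ that contains every resource independently with probability $1/(100K)$. She may take the bundle $A$ for value $1$, or the decoy bundle $A\cup\{j_k\}$ for value $1+b_k$.
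- One *large* buyer arrives last and values the bundle $[m]$ at $2n'$.
- Any remaining buyers have only the null decision.

Giving $A$ to each active buyer and serving the large buyer uses $B/2+1\le B$ of each resource in expectation. Hence $3n'\le\mathsf{Opt}\le4n'$.

Now call $j$ heavy if $\lambda_j\ge1/K$, and define the truncated execution as in (a). Only answers from active buyers depend on the hidden resources. Call a price offered to an active buyer in round $t\le T+1$ lucky if one of the following holds.

- At most $m/2$ resources are heavy, and all those hidden in block $t$ are heavy.
- More than $m/2$ resources are heavy, and her set $A$ contains at most $2K$ of them.

In the first case the probability is at most $2^{-h}$. In the second, $A$ contains at least $m/(200K)\ge8K$ heavy resources in expectation, so the Chernoff bound gives probability at most $e^{-2K}\le2^{-h}$. Thus no price is lucky with probability at least $1-1/200$.

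At a price that is not lucky, there are two possibilities. Either every bundle costs more than $2$, or a light decoy in block $t$ is strictly better than $A$ and than all later decoys. So, when no price is lucky, the true and truncated executions agree. Moreover, while no resource is sold out, every active buyer takes a decoy or nothing.

If some resource is sold out when the large buyer arrives, the welfare is at most $2n'$. Otherwise at most $KB$ active buyers were served, and the welfare is at most $2n'+2KB=2.04n'$. The expected welfare is therefore at most
$$2.04n'+\frac{4n'}{200}=2.06n'<0.7\,\mathsf{Opt}.\qquad∎$$

**Remark 3.3.** The proof of (a) also applies to estimating the LP value. When no vector is lucky, every answer is null or of the form $(k,w)$. The answers are unchanged if all other decisions are deleted, although this lowers the LP value from at least $n$ to at most $2Kn/w$. So even a constant-factor estimate of the value needs $\widetilde\Omega(\min\{\rho,\sqrt m\})$ rounds of polynomially many queries.

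## A Basic Probability Inequalities

Let $X$ be a sum of independent random variables in $[0,M]$, and let $x>0$. Bernstein's inequality bounds each of $\Pr[X\ge\mathbb EX+x]$ and $\Pr[X\le\mathbb EX-x]$ by
$$\exp\Big(-\frac{x^2}{2M(\mathbb EX+x/3)}\Big).$$
For $M=1$ and $\delta\in(0,1)$, the Chernoff bound gives $\Pr[X\le(1-\delta)\mathbb EX]\le e^{-\delta^2\mathbb EX/2}$.

A standard normal variable is below $-x$ with probability at most $e^{-x^2/2}$.

## B Omitted Proofs from Section 2

### B.1 Proof of Lemma 2.3

(a) Follow the rule with probability $1/\kappa$, and take the null decision otherwise. This is feasible for the LP. Every rule consumes at most $n\le\rho B_j$ of resource $j$, which gives the last bound.

(b) A buyer's utility is at least what she would get by following a feasible LP rule. Under such a rule, the expected total payment at scaled prices $p$ is at most $\|p\|_1$. Hence $u(p)\ge\mathsf{Opt}-\|p\|_1$. Take expectations, using $\mathbb E[e^{\sigma\xi_j}]=e^{\sigma^2/2}$.

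(c) Buyers facing $p$ could keep the decisions they make at $p'$. So
$$u(p)\ge u(p')+\langle g(p'),p'-p\rangle.$$
Substitute $p=y\circ e^{\sigma\xi}$ and $p'=y'\circ e^{\sigma\xi}$, with the same $\xi$, and take expectations.

(d) For a fixed type, maximum utility is a finite convex function of the prices, so it is differentiable almost everywhere. The negated consumption of every maximizing decision is a subgradient. At a point of differentiability, all maximizers therefore have equal consumption, and hence equal value. Fubini's theorem completes the proof. ∎

### B.2 Proof of Lemma 2.4

We may assume $2s\sqrt\ell\le1$, since otherwise the first claim is trivial. Let $d=(\ln y'-\ln y)/\sigma$, so that $\|d\|_2\le s$. Shifting the Gaussian gives
$$G_j(y')=\mathbb E\Big[g_j(y\circ e^{\sigma\xi})\,e^{\langle d,\xi\rangle-\|d\|_2^2/2}\Big].\tag{6}$$
The event $\langle d,\xi\rangle<-s\sqrt{2\ell}$ has probability at most $e^{-\ell}\le\epsilon/\rho$. It therefore contributes at most $\epsilon$ to $G_j(y)$. Outside this event, the exponential factor in (6) is at least
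$$1-s\sqrt{2\ell}-s^2/2\ge1-2s\sqrt\ell.$$
Hence $G_j(y')\ge(1-2s\sqrt\ell)(G_j(y)-\epsilon)$, which implies the first claim.

For the second claim, obtain $y'$ from $y$ by multiplying coordinate $j$ by $e^{\sigma^2}$. Then (6) reads $R_j(y)=e^{\sigma^2/2}G_j(y')$. Apply the first claim in both directions with $s=\sigma$, for which $2s\sqrt\ell=2\epsilon$. ∎

### B.3 Proof of Lemma 2.5

(a) Fix a round and a resource, and drop their indices. If the floor is not applied, then $|\eta(D-1)|\le\epsilon$ gives
$$y'-y=y\big(e^{\eta(D-1)}-1\big)\le\eta y(D-1)+\epsilon\eta y(D+1).$$
If the floor is applied, then $y\le e^\epsilon y_{\min}\le2y_{\min}$, so
$$y'-y\le0\le\eta y(D-1)+2\eta y_{\min}.$$
In both cases,
$$y'-y\le\eta\big[y(D-1)+\epsilon y(D+1)+2y_{\min}\big].$$
Sum over rounds and resources. The left side telescopes to a nonnegative number, because prices start at the floor. This gives $0\le Z-P+\epsilon(Z+P)+2\epsilon LS$.

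(b) Since $W(y)\ge\langle y,R(y)\rangle$, equation (2) gives $Z\le V+O(\epsilon)(Z+P)$. Combining this with (a) gives
$$Z+P\le2V+O(\epsilon)(Z+P)+2\epsilon LS.$$
The claim follows for small $\epsilon$.

(c) The update satisfies $\eta_t(D^{(t)}_j-1)\le\ln y_j^{(t+1)}-\ln y_j^{(t)}$. Therefore
$$\sum\eta_t(D_j^{(t)}-1)\le\ln(4\rho m/\epsilon)\le2\ell.$$
By (2), $\sum\eta_t(G_j(y^{(t)})+1)\le(1+O(\epsilon))(2S+2\ell)$. Subtract $S$ from both sides. ∎

### B.4 Proof of Lemma 2.8

Draw each buyer's type and price in advance. Let $E_i$ be the event that $\sum_{k\ne i}X_{kj}\le B_j-1$ for all $j$. Since $B_j-1\ge(1-\delta/2)B_j$, Bernstein's inequality gives
$$\Pr[E_i]\ge1-me^{-\delta^2B/10}\ge1-\delta.$$

On $E_i$ we have $\sum_kX_{kj}\le B_j$ for all $j$. By induction along any arrival order, every buyer then finds all her unconstrained maximizing decisions available. In particular, buyer $i$ obtains value at least $\underline v_i$.

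The event $E_i$ is independent of $\underline v_i$, so her expected value is at least $(1-\delta)\mathbb E[\underline v_i]$. Summing over $i$ proves the lemma. ∎
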